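# WHAT SECRET RANDOMNESS CAN AND CANNOT DO FOR ONE-SHOT PRIVATE DATA RELEASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ parties holds one bounded attribute of the same $n$ subjects and publishes one $(\varepsilon,\delta)$-differentially private message. Existing methods let the parties share a random matrix. We let a dealer give them arbitrary correlated secrets.

For fixed $k\ge2$, $\varepsilon\le1$, small $\delta>0$, large $n$, and a collusion bound between $1$ and $\sqrt m$, the optimal mean squared error for the $k$-way cross moments is
$$\frac{\min\{m,\varepsilon^{-2}\}^{k-2}}{n\varepsilon^2},$$
up to a factor $O(\log(1/\delta))$. Secrets can therefore improve the order of the error only when $k\ge3$ and $m\ll\varepsilon^{-2}$.

For possibly misspecified logistic regression over the unit ball, with fixed $\varepsilon$, $\delta\le1/n$, and between $C_\varepsilon\log n$ and $n^{1/6}$ features, the optimal excess risk is $\exp(-\Theta(\sqrt{\log n}))$, with or without secrets.

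## BACKGROUND

**[0001]** Yang et al. [1], and the companion paper [2], release vertically partitioned data for linear regression. Every party applies the same random matrix to its table and then adds noise. Paragraph 77 of [1] explains why the matrix is not itself used as a source of privacy: a shared matrix hides nothing from the other parties, and unrelated matrices destroy the cross moments. Paragraph 80 anticipates an extension to logistic regression.

**[0002]** A third option is to give the parties matrices, or other keys, that are different but correlated. This paper studies how far that option can improve a one-shot release.

## BRIEF DESCRIPTION OF THE RESULTS

**[0003]** Write $\gamma=\tanh(\varepsilon/2)$. The table gives the optimal errors under the assumptions of the indicated statements.

| Task | Shared randomness | Correlated secrets |
|---|---|---|
| One $k$-way moment, $\delta=0$, $n\to\infty$ (Theorem 1) | at least $4(1-\gamma^2)/(n\gamma^{2k-2})$ | $1/(n\gamma^2)$ |
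| All $k$-way moments, large $n$ (Theorems 1 and 2) | order $1/(n\varepsilon^{2k-2})$ | order $\min\{m,\varepsilon^{-2}\}^{k-2}/(n\varepsilon^2)$, up to $\log(1/\delta)$ |
| Logistic regression, fixed $\varepsilon$ (Theorem 3) | $e^{-\Theta(\sqrt{\log n})}$ | $e^{-\Theta(\sqrt{\log n})}$ |

The main results are Theorem 2(a), Theorem 2(b) and Theorem 3. Their lower bounds allow keys and messages of any length, and they need only one curious party.

## DETAILED DESCRIPTION

**[0004]** Two laws are $(\varepsilon,\delta)$-close if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-differentially private (DP) if neighboring inputs produce $(\varepsilon,\delta)$-close laws. Put
$$\tau=\gamma^2+2\delta,\qquad \sigma^2=8\log(4/\delta)/\varepsilon^2 .$$
Constants $c,C>0$ depend only on their subscripts and may change between lines.

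**[0005]** The constructions use two published results.

**Lemma 1** (Gaussian mechanism [3, Theorem A.1]). *For $\varepsilon,\delta\in(0,1]$, two Gaussians with covariance $vI$ and means at distance at most $\sqrt v/\sigma$ are $(\varepsilon/2,\delta/3)$-close.*

**Lemma 2** (Beimel et al. [4]). *Fix finite sets $\mathcal X_1,\dots,\mathcal X_m,\mathcal O$. There are encoders, a decoder, and a randomized map from functions $F:\prod_j\mathcal X_j\to\mathcal O$ to keys $(B_1,\dots,B_m)$ with two properties:*

- *The decoder recovers $F(x)$ from the messages $M_j=\mathrm{Enc}_j(x^j,B_j)$.*
- *For every $K\subseteq[m]$, the law of $(B_K,(M_j)_{j\notin K})$ is determined by the residual function, obtained from $F$ by fixing the inputs outside $K$.*

**[0006] Notation.** The rows $x_1,\dots,x_n$ are i.i.d. from a law $P$ on $[-1,1]^m$, and party $j$ holds column $x^j$. A *setup* is a tuple $(B_0,\dots,B_m)$ with any joint law, independent of the data. The variable $B_0$ is public. Party $j$ alone receives $B_j$, which includes its private coins, and publishes $M_j=\mathrm{Enc}_j(x^j,B_0,B_j)$. The learner sees $B_0$ and $M=(M_1,\dots,M_m)$.

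**[0007] Privacy constraint.** A release is *$(\varepsilon,\delta,t)$-private* if, for every coalition $K$ of at most $t$ parties, the view $(B_0,B_K,M)$ is $(\varepsilon,\delta)$-DP under a change of one entry in a column outside $K$.

A release has a *public setup* if $B_1,\dots,B_m$ are independent given $B_0$ and each message is $(\varepsilon,\delta)$-DP for every value of $B_0$. This is the model of [2]. Such a release is private for every $t$.

**[0008] Utility target.** For $A\subseteq[m]$, let $\chi_A(x_i)=\prod_{j\in A}x_i^j$ and $\mu_A=\mathbb E_P\chi_A$. The *$k$-way risk* of a release and learner is
$$\sup_P\ \max_{|A|=k}\ \mathbb E(\hat\mu_A-\mu_A)^2 .$$
The case $k=2$ covers the cross terms of least squares.

Both algorithms below begin by rounding each entry independently and without bias to $\pm1$. Rounding preserves every $\mu_A$. Privacy on binary tables then implies privacy on all tables, by coupling the rounding of the unchanged entries.

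### Two bounds on what a release reveals

**[0009]** The first bound builds on an observation of McGregor et al. [5]: given a private output, a uniform input is a Santha–Vazirani source.

**Lemma 3.** *Let $z$ be uniform on $\{\pm1\}^D$, and let $V$ be $(\varepsilon,\delta)$-DP in each coordinate of $z$. For $1\le q\le D$,*
$$\binom Dq^{-1}\sum_{|S|=q}\mathbb E\big(\mathbb E[\chi_S(z)\mid V]\big)^2\le W(D,q):=\frac{(1+\gamma^2)^D-1}{\binom Dq}+2D\delta .$$
*In particular, $W(1,1)=\tau$.*

*Proof.* Let $b_j=\mathbb E[z_j\mid V,z_{<j}]$. The densities $p_\pm$ of $(V,z_{<j})$ given $z_j=\pm1$ are $(\varepsilon,\delta)$-close, and $b_j=(p_+-p_-)/(p_++p_-)$. Since $e^\varepsilon=(1+\gamma)/(1-\gamma)$,
$$\mathbb E(|b_j|-\gamma)_+=\frac{1-\gamma}2\int\big[(p_+-e^\varepsilon p_-)_++(p_--e^\varepsilon p_+)_+\big]\le\delta .$$

Let $\nu$ be the law of $z$ given $V$. Let $\nu'$ generate the coordinates in order, with each conditional mean $b_j$ clipped to $[-\gamma,\gamma]$ and set to zero where undefined. Coupling the two laws coordinate by coordinate gives $\mathbb E\,\mathrm{TV}(\nu,\nu')\le D\delta/2$.

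Two independent samples from $\nu'$ agree with probability at most $((1+\gamma^2)/2)^D$. By Parseval's identity,
$$\sum_{S\ne\emptyset}(\mathbb E_{\nu'}\chi_S)^2\le(1+\gamma^2)^D-1 .$$
Finally, $(\mathbb E_\nu\chi_S)^2\le(\mathbb E_{\nu'}\chi_S)^2+4\,\mathrm{TV}(\nu,\nu')$ for each $S$. ∎

**[0010]** Call one party $*$ *curious*. Let $Z$ be the table of all the other columns, and put
$$T=(B_0,B_*,(M_j)_{j\ne*}).$$
Whatever the setup, $T$ is a randomized function of $Z$ alone. If the release is $(\varepsilon,\delta,1)$-private, then $T$ is DP in each entry of $Z$. The learner's whole input is a function of $T$ and the curious party's column.

**Lemma 4.** *Let the release be $(\varepsilon,\delta,1)$-private, and let $Z$ have independent uniform signs, with rows $z_i$. Among any $D\ge q$ columns of $Z$ there is a set $S$ of $q$ columns with the following property.*

*Fix $I\subseteq[n]$ and $\theta\in[0,1]$. Given $(Z,T)$, draw independent signs $u_i$, $i\in I$, with means $\theta\chi_S(z_i)$. Let $Q_\theta$ be the law of $(T,Z_{I^c},u_I)$. Then*
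$$\mathrm{KL}(Q_\theta\|Q_0)\le n\theta^2\,W(D,q).$$

*Proof.* The pair $(T,Z_{-i})$ is DP in each of the $D$ chosen entries of row $i$. Apply Lemma 3 and sum over $i$. Some $S$ then satisfies
$$\sum_{i=1}^n\mathbb E\big(\mathbb E[\chi_S(z_i)\mid T,Z_{-i}]\big)^2\le nW(D,q).$$
The law of $(T,Z_{I^c})$ does not depend on $\theta$. A sign with mean $b$ has divergence at most $b^2$ from a uniform sign. The chain rule therefore gives
$$\mathrm{KL}(Q_\theta\|Q_0)\le\theta^2\sum_{i\in I}\mathbb E\big(\mathbb E[\chi_S(z_i)\mid T,Z_{I^c},u_{<i}]\big)^2 .$$
The conditioning variables are generated from $(T,Z_{-i})$ using independent coins. Jensen's inequality completes the proof. ∎

### The first algorithm: correlated diagonal matrices

**[0011]** The first algorithm estimates the single moment $\mu_{[k]}$. It is randomized response with a secret-shared coin, and it serves as a baseline.

- *Release.* Independently for each row, the dealer draws signs $(e_i^1,\dots,e_i^k)$ with probability $2^{-k}(1+\gamma\prod_je_i^j)$. Party $j\le k$ publishes $\mathrm{diag}(e^j)\,x^j$ and adds no further noise.
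- *Learning.* Output $(n\gamma)^{-1}\sum_i\prod_{j\le k}(M_j)_i$.

**Theorem 1.** *Fix $m\ge k\ge2$, $\varepsilon>0$ and $\delta\ge0$ with $\tau<1$. Consider the worst-case mean squared error for $\mu_{[k]}$ as $n\to\infty$.*

*(a) The first algorithm is $(\varepsilon,0,m-1)$-private and has error at most $1/(n\gamma^2)$.*

*(b) Every $(\varepsilon,\delta,1)$-private release has error at least $(1-o(1))/(n\tau)$.*

*(c) Every release with a public setup has error at least $(4-o(1))(1-\tau)/(n\tau^{k-1})$.*

**[0012]** *Proof.* (a) Given all the other keys, the signs $e_i^j$ are independent with means $\pm\gamma$. Hence $M_j$ is $\varepsilon$-DP. The products $\prod_j(M_j)_i$ are i.i.d. signs with mean $\gamma\mu_{[k]}$.

For (b) and (c), let $P_\theta$ have density $1+\theta\chi_{[k]}$ relative to the uniform law on $\{\pm1\}^m$, so that $\mu_{[k]}=\theta$. The Fisher information of the release at $\theta=0$ is
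$$J=\mathbb E\Big(\mathbb E\Big[\sum_i\chi_{[k]}(x_i)\,\Big|\,B_0,M\Big]\Big)^2 .$$

*The bound on $J$ for (b).* Let party $k$ be curious. At $\theta=0$ its column is independent of $(T,Z)$. Conditioning on $(T,x^k)$ gives
$$J\le\sum_i\mathbb E\big(\mathbb E[\chi_{[k-1]}(x_i)\mid T]\big)^2\le n\tau .$$
For the last step, reveal every entry of $Z$ except $x_i^1$ and apply Lemma 3 with $D=1$.

*The bound on $J$ for (c).* Fix $B_0$, so that the pairs $(x^j,M_j)$ are independent. Let $G^j$ be the covariance matrix of $\mathbb E[x^j\mid M_j]$. Then
$$J=\sum_{i,i'}\prod_{j\le k}G^j_{ii'},$$
and Lemma 3 gives $|G^j_{ii'}|\le\tau$. For every vector $a$ with $a_i=1$,
$$a^\top(I-G^j)a=\mathbb E\,\mathrm{Var}(a^\top x^j\mid M_j)\ge\mathbb E\,\mathrm{Var}(x_i^j\mid M_j,x^j_{-i})\ge1-\tau .$$
So $I-G^j$ is positive definite, and the diagonal entries of its inverse are at most $1/(1-\tau)$. The eigenvalues $g$ of $G^j$ therefore satisfy $\sum g/(1-g)\le n\tau/(1-\tau)$. Since $g^2\le g/(4(1-g))$,
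$$J\le\tau^{k-2}\|G^1\|_F\|G^2\|_F\le\frac{n\tau^{k-1}}{4(1-\tau)} .$$

*From $J$ to the risk.* Let $J_*$ denote the relevant bound. For $|\theta_0|=\lambda<1$ and $\theta$ near $\theta_0$, write
$$P_\theta=\lambda P_{\operatorname{sign}\theta_0}+(1-\lambda)P_{(\theta-\theta_0)/(1-\lambda)} .$$
Reveal the positions and values of the rows drawn from the first component. Their law does not depend on $\theta$, and the release remains private in the other rows. The information at $\theta_0$ is thus at most $J_*/(1-\lambda)^2$.

The likelihood is polynomial in $\theta$, so the van Trees inequality on $[-h,h]$ applies [6, Lemma 3]. It bounds the risk below by $\big(J_*/(1-h)^2+\pi^2/h^2\big)^{-1}$. Take $h=n^{-1/4}$. ∎

**[0013]** For one cross term of least squares under pure privacy, correlated matrices therefore beat every shared matrix by an asymptotic factor of at least $4(1-\gamma^2)$. For one higher moment, the gain is unbounded as $\varepsilon\to0$. A general-purpose release, however, must support all the moments at once.

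### The second algorithm: noise shared between moments

**[0014]** Each party belongs to about $m^{k-1}$ sets of size $k$, so treating the moments separately costs that factor. The second algorithm saves a factor of $m$ by attaching noise to sets of size $k-1$. Let $k\ge3$, and put
$$v=4\sigma^2m^{k-3}(m+t^2),\qquad \Delta=4k\sqrt v\,\Big(m^{(k-1)/2}+\sqrt{2\log(3/\delta)}\Big).$$

- *Release.* For all $i\in[n]$, $|R|=k-1$ and $|A|=k$, the dealer independently draws $g_{iR},h_{iA}\sim\mathcal N(0,v)$ and $\zeta_A\sim\mathcal N(0,\sigma^2\Delta^2)$. On binary tables it defines
$$F_A(x)=\zeta_A+\sum_{i=1}^n\Big[(1+h_{iA})\chi_A(x_i)+\sum_{l\in A}g_{i,A\setminus l}\,x_i^l\Big].$$
It rounds each value to the nearest integer in $[-n,n]$ and distributes the keys of Lemma 2 for the resulting vector-valued function. Each party publishes its encoding.
- *Learning.* Decode and divide by $n$.

**Theorem 2.** *Let $m\ge k\ge2$ and $0<\varepsilon\le1$.*

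*(a) If $\delta\le\varepsilon^{2k}$, every $(\varepsilon,\delta,1)$-private release has $k$-way risk at least*
$$c_k\min\Big\{1,\ \frac{\min\{m,\varepsilon^{-2}\}^{k-2}}{n\varepsilon^2}\Big\}.$$

*(b) If $k\ge3$, $0<\delta\le1$ and $n\ge\sigma^2(m^{k-1}+\log(4/\delta))$, the second algorithm is $(\varepsilon,\delta,t)$-private and has $k$-way risk at most $C_k\sigma^2m^{k-3}(m+t^2)/n$.*

*(c) Some $(\varepsilon,0)$-DP release with a public setup has $k$-way risk at most $C_k/(n\varepsilon^{2k-2})$.*

*Consequently, for $0<\delta\le\varepsilon^{2k}$, $1\le t\le\sqrt m$ and $n$ as in (b), the bound in (a) is tight up to a factor $C_k\log(4/\delta)$. If $k=2$ or $m\ge\varepsilon^{-2}$, it is tight up to $C_k$ for every $n$ and every $t\ge1$.*

**[0015]** *Proof of (a).* Let party $m$ be curious. Put $q=k-1$ and $D=\min\{m-1,\ q\lceil\varepsilon^{-2}\rceil\}$. Then
$$D\ge q,\qquad \tfrac12\min\{m,\varepsilon^{-2}\}\le D\le2q/\varepsilon^2 .$$
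Using $\gamma\le\varepsilon/2$, $\binom Dq\ge(D/q)^q$ and $\delta\le\varepsilon^{2q+2}$, we obtain
$$W:=W(D,q)\le\frac{e^{q/2}D\varepsilon^2}{4(D/q)^q}+2(2q)^q\varepsilon^2D^{1-q}\le C_k\,\varepsilon^2D^{2-k}.$$

Apply Lemma 4 with $I=[n]$ and $\theta=\min\{1,(4nW)^{-1/2}\}$, and give party $m$ the column $u$. The rows are i.i.d., and $\mu_{S\cup\{m\}}$ equals $\theta$ in one experiment and $0$ in the other.

The divergence between the experiments is at most $1/4$, so Pinsker's inequality bounds their total variation distance by $1/2$. In one of them, the learner errs by at least $\theta/2$ with probability at least $1/4$. ∎

**[0016]** *Proof of (b).* Given the binary table, $F_A$ has mean $\sum_i\chi_A(x_i)$ and variance $(k+1)nv+\sigma^2\Delta^2\le C_knv$. Sampling the rows and rounding add $O(1/n)$ to the risk. This proves the accuracy claim.

For privacy, fix a coalition $K$ with $|K|\le t$. By Lemma 2, it suffices to show that the residual function of the unrounded $F$ is DP. Define
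$$Y_{iR}=g_{iR}+\mathbf 1\{R\cap K=\emptyset\}\,\chi_R(x_i),\qquad
H_{iA}=\chi_{A\setminus K}(x_i)\big(h_{iA}+\mathbf 1\{|A\cap K|\ge2\}\big).$$
For every fixed table, these are independent Gaussians of variance $v$.

Regard $F_A$ as a multilinear polynomial in the coalition's entries. Its nonconstant coefficients are functions of $(Y,H)$:

- If $A\cap K=\emptyset$, there are none.
- If $A\cap K=\{l\}$, the coefficient of $x_i^l$ is $Y_{i,A\setminus l}+H_{iA}$.
- If $|A\cap K|\ge2$, the coefficient of $\chi_{A\cap K}(x_i)$ is $H_{iA}$. For $l\in A\cap K$, the coefficient of $x_i^l$ is $Y_{i,A\setminus l}$.

Its constant term is
$$f_A=\zeta_A+\sum_i\Big[\sum_{l\in A\setminus K}Y_{i,A\setminus l}\,x_i^l+\mathbf 1\{A\cap K=\emptyset\}\big(H_{iA}-(k-1)\chi_A(x_i)\big)\Big].$$
It therefore suffices to prove that $(Y,H,f)$ is DP. Flip one entry $x_i^j$ with $j\notin K$.

*First stage.* At most $m^{k-2}$ means of $Y$ change. A mean of $H$ changes only if $A$ contains $j$ and two members of $K$, so at most $t^2m^{k-3}$ of them change. Each change has size $2$. The mean of $(Y,H)$ thus moves by at most $\sqrt v/\sigma$, and Lemma 1 applies.

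*Second stage.* Given $(Y,H)$, the vector $f$ is Gaussian with covariance $\sigma^2\Delta^2I$. Its mean changes only at sets $A\ni j$, and there by at most
$$2|Y_{i,A\setminus j}|+2(k-1)\le2|g_{i,A\setminus j}|+2k .$$
There are at most $m^{k-1}$ such sets. By Gaussian concentration, the shift has norm at most $\Delta$ with probability at least $1-\delta/3$. Whether it does is determined by $(Y,H)$, and when it does, Lemma 1 applies again.

Adaptive composition on this event gives $(\varepsilon,2\delta/3)$. Adding the probability of its complement gives $(\varepsilon,\delta)$. ∎

**[0017]** *Proof of (c).* Put $\ell=\lceil\varepsilon^{-2}\rceil$. If $n<\ell$, output zero. Otherwise, divide the rows into at most $2n/\ell$ blocks of size at most $\ell$. Publish independent uniform $k$-th roots of unity $\omega_1,\dots,\omega_n$.

For each block, party $j$ releases $\sum_i\omega_ix_i^j$, with independent Laplace noise of scale $4/\varepsilon$ added to the real and imaginary parts. This is $\varepsilon$-DP.

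We have $\mathbb E\omega_i^r=0$ for $0<r<k$ and $\omega_i^k=1$. Hence, given the table, the product of a block's messages over $j\in A$ has mean $\sum_i\chi_A(x_i)$, summed over that block.

Each message has $L^{2k}$ norm at most $C_k\sqrt\ell$, by Hoeffding's inequality. Hölder's inequality then bounds the second moment of the product by $C_k\ell^k$. Sum the products over the independent blocks, divide by $n$, and take the real part. The risk is at most $C_k\ell^{k-1}/n+1/n$. ∎

### Logistic regression

**[0018]** Now let $d$ parties hold the features $x\in[-1,1]^d$, and let one more party hold the label $y\in\{\pm1\}$. The law of $(x,y)$ is arbitrary. From here on, $x_j$ denotes feature $j$ of one row. Put
$$L(w)=\mathbb E\log\big(1+e^{-y\langle w,x\rangle}\big),$$
and let $w^*$ minimize $L$ over the Euclidean unit ball. The learner outputs a point $\hat w$ of that ball.

**Theorem 3.** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following hold for all sufficiently large $n$.*

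*(a) Let $d\ge C_\varepsilon\log n$ and $\delta\le1/n$. For every $(\varepsilon,\delta,1)$-private release and every learner, there is a law with $\frac13I\preceq\mathbb E\,xx^\top\preceq\frac43I$ under which, with probability at least $1/4$,*
$$\min\big\{L(\hat w)-L(w^*),\ \|\hat w-w^*\|\big\}\ge e^{-C_\varepsilon\sqrt{\log n}} .$$

*(b) Let $d\le n^{1/6}$. Adding Laplace noise of scale $2/\varepsilon$ to every entry is $\varepsilon$-DP, and from this release a learner achieves, for every law,*
$$\mathbb E\,L(\hat w)-L(w^*)\le e^{-c_\varepsilon\sqrt{\log n}} .$$

Thus no setup gives logistic regression an error bound of the form $\mathrm{poly}(d)\,n^{-c}$, which is the form obtained for least squares in [1]. Consistency remains possible, as (b) shows.

**[0019]** Both parts use $\Phi(u)=\log\cosh(u/2)$, for which $|\Phi'|\le1/2$ and $0<\Phi''\le1/4$. We have
$$L(w)=\log2+\mathbb E\,\Phi(\langle w,x\rangle)-\tfrac12\langle w,\mathbb E\,yx\rangle,\qquad
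\Phi(u)=\int_0^\infty\frac{1-\cos\xi u}{\xi\sinh\pi\xi}\,d\xi. \tag{1}$$
The second identity holds because $\Phi''$ is the logistic density, whose characteristic function is $\pi\xi/\sinh\pi\xi$.

To prove (a), we plant a parity of order about $\log n$ that no release can detect. Secret keys could let the release adapt to structure in the other columns. We therefore keep all those columns, including the label, independent and uniform. The curious party's column alone steers the minimizer to a point where the parity matters.

**[0020]** *Proof of (a).*

*Step 1: parameters.* Let $q\ge3$ be the least odd integer with $\gamma^{2q}\le1/n$. Put $D=\lceil q(1+\gamma^2)/\gamma^2\rceil-1$. Both are $O_\varepsilon(\log n)$.

The integer $q$ is a mode of $\mathrm{Bin}(D,\gamma^2/(1+\gamma^2))$, so $\binom Dq\gamma^{2q}\ge(1+\gamma^2)^D/(D+1)$. Hence $nW(D,q)\le4D$.

Let the holder of feature $d$ be curious, and let $z=(x_1,\dots,x_{d-1},y)$ have independent uniform signs. Take $S$ from Lemma 4, among the first $D\le d-1$ features. Put
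$$U=q^{-1/2}\sum_{j\in S}x_j,\qquad a=\frac1{10\sqrt q},\qquad w^0=a\mathbf 1_S+\tfrac12e_d .$$
Then $\|w^0\|<0.51$ and $\langle w^0,x\rangle=U/10+x_d/2$.

*Step 2: the laws $P_\theta$.* Independently of $z$, each row receives one of three types.

| Type | Probability | Feature $x_d$, given $z$ |
|---|---|---|
| parity | $(1-\kappa)/2$ | $2au$, where $u$ is a sign with mean $\theta\chi_S(z)$ |
| label | $(1-\kappa)/2$ | a sign with mean $\eta y$ |
| majority | $\kappa$ | $-\operatorname{sign}U$ |

Write $L_\theta$ for the loss under $P_\theta$. We choose $\kappa$ and $\eta$ so that $\nabla L_0(w^0)=0$.

By symmetry, the coordinates outside $S\cup\{d\}$ vanish. Those in $S$ vanish if
$$\mathbb E\big[\Phi'(\langle w^0,x\rangle)\,U\big]=0 .$$
On parity and label rows, $x_d$ is independent of $U$ when $\theta=0$, so this expectation lies in $(0,1/40]$. On majority rows, Khintchine's inequality $\mathbb E|U|\ge1/\sqrt2$ gives
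$$\mathbb E\big[\Phi'(|U|/10-\tfrac12)\,|U|\big]\le-\Phi'(\tfrac12)/\sqrt2+\tfrac1{40}<-0.06 .$$
Some $\kappa\in(0,1/3)$ therefore makes the total zero. This choice does not depend on $\eta$, because the law of $x$ does not.

The last coordinate of the gradient is
$$\mathbb E\big[\Phi'(\langle w^0,x\rangle)\,x_d\big]-\eta(1-\kappa)/4 .$$
The first term has absolute value at most $0.15$, while $(1-\kappa)/4>1/6$. Some $\eta\in[-1,1]$ makes this coordinate zero.

*Step 3: curvature.* Since $q\ge3$, the matrix $\mathbb E\,xx^\top$ does not depend on $\theta$. It is the identity outside the span of $\mathbf 1_S/\sqrt q$ and $e_d$. In that basis, its diagonal entries lie in $[(1+\kappa)/2,1]$ and its off-diagonal entry has size at most $\kappa$. Its eigenvalues therefore lie in $[1/3,4/3]$, and $\nabla^2L_\theta\preceq I/3$.

On label rows, $x$ is uniform on the cube. For $\|w\|\le1$ and a unit vector $r$, the Cauchy–Schwarz and Chebyshev inequalities give
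$$\mathbb E\big[\langle r,x\rangle^2\,\mathbf 1\{|\langle w,x\rangle|>4\}\big]\le\sqrt3/4$$
on those rows. They have probability at least $1/3$. Hence, throughout the unit ball,
$$\nabla^2L_0\succeq\tfrac13\Phi''(4)\,(1-\sqrt3/4)\,I .$$

*Step 4: the parity moves the minimizer.* Put $k=q+1$, which is even. On parity rows, $\langle w^0,x\rangle=a\big(u+\sum_{j\in S}x_j\big)$. For independent uniform signs $s_1,\dots,s_k$,
$$\mathbb E\Big[\prod_js_j\,\cos\Big(\xi\sum_js_j\Big)\Big]=(-1)^{k/2}\sin^k\xi .$$
By (1) and a change of variables, for $\lambda>0$ and with a sign depending only on $k$,
$$(L_\theta-L_0)(\lambda w^0)=\pm\,\theta\,\frac{1-\kappa}2\int_0^\infty\frac{\sin^ks}{s\,\sinh\big(\pi s/(\lambda a)\big)}\,ds .$$
Differentiate at $\lambda=1$. Since $\nabla L_0(w^0)=0$ and $\|w^0\|<1$, the norm $\Gamma=\|\nabla L_\theta(w^0)\|$ satisfies
$$\Gamma\ge\frac\theta3\cdot\frac\pi a\int_0^\infty\sin^ks\,\frac{\cosh(\pi s/a)}{\sinh^2(\pi s/a)}\,ds .$$
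The integrand is nonnegative, and $\cosh u/\sinh^2u\ge2e^{-u}$. On the interval $[\pi/2-k^{-1/2},\ \pi/2]$ we have $\sin^ks\ge1/2$. Restricting to that interval gives
$$\Gamma\ge\frac\theta3\,e^{-\pi^2/(2a)}=\frac\theta3\,e^{-5\pi^2\sqrt q}. \tag{2}$$
Also $\Gamma\le\theta/4$, because $|\Phi'|\le1/2$, parity rows have probability at most $1/2$, and their second-moment matrix is at most $I$.

The point $w^0-\nabla L_\theta(w^0)$ therefore lies in the unit ball. By Step 3, it lowers $L_\theta$ by at least $5\Gamma^2/6$. Convexity gives
$$L_\theta(w)\ge L_\theta(w^0)-\Gamma\|w-w^0\| ,$$
so the minimizer of $L_\theta$ is at distance at least $5\Gamma/6$ from $w^0$. This yields two cases:

- If $\|\hat w-w^0\|\le\Gamma/3$, then under $P_\theta$ the excess risk is at least $\Gamma^2/2$ and the parameter error is at least $\Gamma/2$.
- Otherwise, under $P_0$ the parameter error exceeds $\Gamma/3$, and by Step 3 the excess risk is at least $c\Gamma^2$.

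*Step 5: indistinguishability.* Take $\theta=1/(4\sqrt D)$. Condition on the row types, and let $I$ be the set of parity rows. The learner's input is generated from $(T,Z_{I^c},u_I)$ by a rule that does not depend on $\theta$.

Lemma 4 bounds the divergence by $4D\theta^2=1/4$, so the total variation distance is below $1/2$. Hence one of the two cases has probability at least $1/4$ under its own law. Inequality (2), with $q,D=O_\varepsilon(\log n)$, completes the proof. ∎

**[0021]** *Proof of (b).* Let $(\tilde x,\tilde y)$ be a released row. Put
$$s=2/\varepsilon,\qquad \Omega=s^{-1}\sqrt{(\log n)/8},\qquad \Pi_\xi(w)=\prod_j(1+s^2\xi^2w_j^2).$$
The learner minimizes over the unit ball the sample average of
$$\psi(w)=\int_0^\Omega\frac{1-\Pi_\xi(w)\cos(\xi\langle w,\tilde x\rangle)}{\xi\sinh\pi\xi}\,d\xi-\tfrac12\,\tilde y\,\langle w,\tilde x\rangle .$$
The factor $\Pi_\xi$ cancels the characteristic function of the noise. By (1), for $\Omega\ge1$,
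$$|\mathbb E\psi(w)+\log2-L(w)|\le Ce^{-\pi\Omega}.$$

For $\|w\|\le1$ and $\xi\le\Omega$, we have $\Pi_\xi\le n^{1/8}$ and $\|\nabla\Pi_\xi\|\le2s^2\xi^2n^{1/8}$. Also $\xi\sinh\pi\xi\ge\pi\xi^2$. Thus $\psi(0)=0$, and $\psi$ is Lipschitz on the ball with constant
$$\Lambda=\Omega\,n^{1/8}\big(\|\tilde x\|^2+2s^2\big)+|\tilde y|\,\|\tilde x\| .$$
The bracketing bound for Lipschitz parametric classes [7, Example 19.7 and Corollary 19.35] bounds the expected uniform deviation of the sample average by
$$C\sqrt{d\,\mathbb E\Lambda^2/n}\le C_\varepsilon\,\Omega\,n^{1/8}d^{3/2}n^{-1/2}\le C_\varepsilon\,\Omega\,n^{-1/8}.$$
The expected excess risk is therefore at most $Ce^{-\pi\Omega}+C_\varepsilon\Omega n^{-1/8}$. ∎

### Earlier work and conclusion

**[0022]** The closest statistical work concerns two servers. Chakraborty, Auddy and Cai [8] determine the minimax rates for a correlation. Auddy, Cai and Chakraborty [9] treat linear regression, and [10] treats covariance estimation. Amorino and Gloter [11] treat joint moments when every entry is randomized separately. To our knowledge, none of these lower bounds allows correlated secrets.

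For $k=2$, the order of the bounds in Theorems 1(c) and 2(c) is known from [8]. The proof of Theorem 2(c) combines their block sums with the standard roots-of-unity device from sketching. The Fisher-information route in Theorem 1 follows [6, 8].

**[0023]** It is well known in cryptography that a one-shot protocol exposes its residual function [4]. Here we quantify the statistical cost of that exposure and design a random function whose residuals are private. With interaction, a dealer's secrets would let the parties emulate a trusted curator, so the one-shot restriction is essential.

**[0024]** In non-interactive local privacy, where one user holds a whole row, Zheng, Mou and Wang [12] give a quasi-polynomial upper bound for logistic regression. Dagan and Feldman [13] prove exponential lower bounds for large-margin classification and for certain convex losses. Theorem 3(a) concerns the logistic loss itself, with a separate privacy budget for each attribute and arbitrary mixing of rows. The estimator in Theorem 3(b) is classical deconvolution.

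**[0025]** In conclusion, correlated secrets can save a constant factor for the cross terms of least squares and an unbounded factor for higher moments among few parties. They cannot give logistic regression a polynomial rate.

Several questions remain open:

- The upper bounds assume one attribute per party.
- The second algorithm inherits exponentially long keys from Lemma 2, and we make no efficiency claim for the learner in Theorem 3(b).
- The bounds of Theorem 2 do not match when $k\ge3$, $t\gg\sqrt m$ and $m\ll\varepsilon^{-2}$.
- Theorem 3 does not determine how the exponent depends on $\varepsilon$.
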